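# Minimizing states and transitions of fuzzy Kripke models over residuated chains: an algorithm and its limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model minimization asks for a smallest model that a logic cannot tell apart from a given one. Nguyen recently solved this problem for finite fuzzy Kripke models over complete residuated chains with a right-continuous multiplication. For local assertions without the universal program, that solution also requires strict monotonicity with respect to 1. We present one algorithm that, given a finite model and the logical similarities between its states, minimizes the numbers of states and of transitions simultaneously. It is correct over *every* residuated chain for global assertions, and also for local assertions unless the logic has converse programs but no universal program. In that remaining case it is correct if the chain has least local units, which follows from *either* of the two earlier conditions. Thus all continuous t-norms and all finite chains are covered. For a fixed signature, the algorithm takes $O((m+n)n)$ operations on a model with $n$ states and $m$ transitions. When the signature is part of the input, the remaining case is NP-hard over a fixed left-continuous t-norm, even with the similarities given. Minimization for local assertions is then also NP-hard over a fixed finite non-linear Heyting algebra.

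## 1. Introduction

A small model is easier to store, check and explain than a large one. In classical modal logic, a smallest equivalent model is found by merging bisimilar states and discarding unreachable ones. Degrees of truth create two further opportunities. A transition may be redundant because a stronger one leads to a similar state. Also, a state reached only through weak transitions may not need to be reproduced exactly.

In this work, we combine these two kinds of reduction for fuzzy Kripke models over linearly ordered residuated lattices, called residuated chains. We use the logics $\mathit{fK}^{\Phi}_{\mathcal L}$ of Nguyen [11]. They are fragments of fuzzy propositional dynamic logic, with converse programs ($C$), the universal program ($U$) and nominals ($O$) as optional features in $\Phi$.

### 1.1. Related work

The closest results are the following. All of them measure a model by its number of states.

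- For the Gödel structure, Nguyen and Nguyen [12] proved that the quotient by the greatest fuzzy auto-bisimulation $E$ is minimal for global assertions, and for local assertions if $U\in\Phi$. Nguyen [10] settled the case $U\notin\Phi$ by a near-linear algorithm that also supports approximate preservation. Both works use the terminology of description logics.
- For complete chains with a right-continuous multiplication, Nguyen [11] proved that the quotient by $E$ is minimal for global assertions if $\vee\in\Phi$ (Theorem 3.10), and for local assertions if $U\in\Phi$ (Theorem 4.1). If $U\notin\Phi$ and the multiplication is also strictly monotone w.r.t. 1, Theorem 4.7 of that work gives a minimal reduction for local assertions. Given $E$, the quotient takes $O(mn^2)$ time and the latter reduction takes $O(mn)$ time.

Logics with the Baaz projection are treated in [9]. Das, Ray and Mali [3] consider finite Heyting algebras with crisp accessibility, and prove minimality among surjective images of the input.

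We build on several earlier ideas. Choosing representatives in order of decreasing precision, and truncating degrees to that precision, come from [10]. The test for a redundant transition comes from [11]. It resembles the removal of "little brothers" by Bustan and Grumberg [1].

### 1.2. Motivation

Strict monotonicity w.r.t. 1 excludes idempotents other than 0 and 1. A continuous t-norm with this property is isomorphic to the product or the Łukasiewicz t-norm [4]. For local assertions without $U$, the results of [10, 11] therefore cover only three continuous t-norms up to isomorphism.

Right-continuity is a restriction of another kind. Without it, the quotient by $E$ need not be minimal (Example 5.1), so a different construction is required.

### 1.3. Our contributions

Our main result is Theorem 4.5. The table compares its hypotheses with those of [11], where the chain is always complete.

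| Assertions | Hypotheses in [11] | Hypotheses here |
|---|---|---|
| global | right-continuous, $\vee\in\Phi$ | any residuated chain |
| local, $U\in\Phi$ | right-continuous | any residuated chain |
| local, $U,C\notin\Phi$ | right-continuous and strictly monotone | any residuated chain |
| local, $U\notin\Phi$, $C\in\Phi$ | right-continuous and strictly monotone | least local units (implied by either condition) |

In every row, a single output model has both the fewest states and the fewest transitions for each action.

As in [11], the similarities between states are part of the input. Over a complete chain with a right-continuous multiplication they are provided by $E$, and the model obtained for local assertions is also smallest among bisimilar models. For a fixed signature, the last two rows keep the bound $O(mn)$, and the first two have the bound $O((m+n)n)$.

We also prove two NP-hardness results, with the signature as part of the input. The first concerns the last row without its hypothesis (Theorem 5.5). The second concerns local assertions without linearity (Theorem 5.6).

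### 1.4. The structure of this work

Section 2 fixes notation. Section 3 compares states and transitions modulo a filter. Section 4 contains the algorithm and the main theorem, Section 5 the hardness results, and Section 6 the conclusions.

## 2. Preliminaries

### 2.1. Residuated chains and filters

A *residuated chain* $\mathcal L=\langle L,\le,\otimes,\Rightarrow,0,1\rangle$ is a linear order with bounds $0<1$, together with a commutative monoid $\langle L,\otimes,1\rangle$, such that $a\otimes b\le c$ iff $a\le(b\Rightarrow c)$. Put $(a\Leftrightarrow b)=(a\Rightarrow b)\wedge(b\Rightarrow a)$. Unless stated otherwise, $\mathcal L$ is any residuated chain, not necessarily complete.

For complete $\mathcal L$, the operation $\otimes$ is *right-continuous* if it distributes over non-empty infima. It is *strictly monotone w.r.t. 1* if $a\otimes b<a$ whenever $a>0$ and $b<1$.

**Definition 2.1.** $\mathcal L$ has *least local units* if, for each $a\in L$, the set $\{b\mid a\otimes b=a\}$ has a least element. We denote this element by $\lambda(a)$.

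**Proposition 2.2.** *$\mathcal L$ has least local units if it is finite, or if it is complete and $\otimes$ is right-continuous, or if $\otimes$ is strictly monotone w.r.t. 1.*

*Proof.* In the first two cases the set in question contains its infimum. In the third, $\lambda(0)=0$ and $\lambda(a)=1$ for $a>0$. □

A *filter* is an upward closed subset of $L$ that contains 1 and is closed under $\otimes$. Filters are linearly ordered by inclusion. Write $a\le_F b$ if $a\otimes f\le b$ for some $f\in F$, and $a=_F b$ if $a\le_F b\le_F a$. Thus $a=_F b$ iff $(a\Leftrightarrow b)\in F$. It is standard that $=_F$ is a congruence of $\mathcal L$ and that $\le_F$ induces the order of the quotient (cf. [4]). If $F$ has a least element $e$, then

$$e\otimes e=e,\qquad\text{and}\qquad a\le_F b\ \text{ iff }\ e\otimes a\le b. \tag{1}$$

### 2.2. Fuzzy modal logics

A signature consists of finite sets of actions $\Sigma_A$, propositions $\Sigma_P$, state names $\Sigma_S$ and nominals $\Sigma_O\subseteq\Sigma_S$.

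In $\mathit{fK}^{\Phi}_{\mathcal L}$, actions are programs. Formulas are built from propositions and constants $a\in L$ by $\varphi\wedge\psi$, $a\to\varphi$, $\varphi\to a$ and $\langle\alpha\rangle\varphi$, where $\alpha$ is a program. The members of $\Phi\subseteq\{\cup,\circ,*,\vee,\Box,C,U,O\}$ add, respectively, $\alpha\cup\beta$, $\alpha\circ\beta$, $\alpha^*$, $\varphi\vee\psi$, $[\alpha]\varphi$, $\alpha^-$, the program $U$, and nominals as formulas. If $\otimes=\wedge$, then implications $\varphi\to\psi$ and tests $\varphi?$ are also allowed.

A *model* $M$ has a finite non-empty set $\Delta^M$ of states, maps $p^M:\Delta^M\to L$ and $\sigma^M:\Delta^M\times\Delta^M\to L$ for propositions and actions, and a state $s^M$ for each name $s$. Connectives are interpreted pointwise. A nominal $s$ has value 1 at $s^M$ and 0 elsewhere. Moreover,

$$(\langle\alpha\rangle\varphi)^M(x)=\bigvee_y\alpha^M(x,y)\otimes\varphi^M(y),\qquad([\alpha]\varphi)^M(x)=\bigwedge_y\big(\alpha^M(x,y)\Rightarrow\varphi^M(y)\big).$$

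The constructors $\cup,\circ,{}^*,{}^-$ denote join, sup-$\otimes$ composition, reflexive-transitive closure and converse. The relation $U^M$ is constantly 1. A test $\varphi?$ equals $\varphi^M$ on the diagonal and 0 elsewhere. We push converses down to actions, and omit the superscript $M$ when the model is clear.

A formula is a *global assertion* of $M$ if it has value 1 at every state. Models $M$ and $N$ have *the same local assertions* if $\varphi^M(s^M)=\varphi^N(s^N)$ for all formulas $\varphi$ and all $s\in\Sigma_S$.

A *$\sigma$-transition* is a pair $(x,y)$ with $\sigma(x,y)>0$. A member of a class of models is *optimal* if no member has fewer states and, for each action $\sigma$, no member has fewer $\sigma$-transitions. Admitting infinite models would not change the least number of states.

Let $B$ consist of the actions and, if $C\in\Phi$, their converses, with $(\sigma^-)^-=\sigma$. A *core formula* is a formula that uses only constants, propositions, nominals, $\wedge$, $a\to\cdot$, $\cdot\to a$, and $\langle\alpha\rangle$ with $\alpha\in B\cup\{U\}$.

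**Lemma 2.3.** *For any models $M,N$ and any formula, some core formula has the same value as that formula at every state of $M$ and of $N$.*

*Proof.* Let $A$ be the finite set of values that $\varphi$ and $\psi$ take in the two models. We have $b\le((b\Rightarrow c)\Rightarrow c)$, with equality for $c=b$. Hence, in both models,

$$\varphi\vee\psi=\bigwedge_{c\in A}\big(((\varphi\to c)\wedge(\psi\to c))\to c\big),\qquad[\alpha]\varphi=\bigwedge_{c\in A}\big(\langle\alpha\rangle(\varphi\to c)\to c\big).$$

Also $\langle\alpha\cup\beta\rangle\varphi=\langle\alpha\rangle\varphi\vee\langle\beta\rangle\varphi$ and $\langle\alpha\circ\beta\rangle\varphi=\langle\alpha\rangle\langle\beta\rangle\varphi$. If both models have at most $k$ states, then $\langle\alpha^*\rangle\varphi=\bigvee_{i<k}\langle\alpha\rangle^i\varphi$. Finally, if $\otimes=\wedge$, then $\langle\psi?\rangle\varphi=\psi\wedge\varphi$ and $(\varphi\to\psi)=\bigvee_{c\in A}((\varphi\to c)\wedge(c\to\psi))$. The lemma follows by simultaneous induction on formulas and programs. □

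### 2.3. Fuzzy bisimulations

A *fuzzy $\Phi$-bisimulation* between $M$ and $N$ is a map $Z:\Delta^M\times\Delta^N\to L$ with the following properties:

- $Z(x,x')\le(\varphi(x)\Leftrightarrow\varphi(x'))$ for each proposition $\varphi$, and for each nominal $\varphi$ if $O\in\Phi$;
- for each $\alpha\in B\cup(\Phi\cap\{U\})$ and all $x,x',y$, some $y'$ satisfies $Z(x,x')\otimes\alpha(x,y)\le\alpha(x',y')\otimes Z(y,y')$;
- the same holds with the roles of $M$ and $N$ exchanged.

The models are *$\Phi$-bisimilar* if some such $Z$ has $Z(s^M,s^N)=1$ for all names $s$.

**Theorem 2.4** ([11, Theorems 2.8 and 2.9], cf. [8]). *Let $\mathcal L$ be complete. Every fuzzy $\Phi$-bisimulation $Z$ satisfies $Z(x,x')\le\bigwedge_\varphi(\varphi(x)\Leftrightarrow\varphi(x'))$. If $\otimes$ is right-continuous, the right-hand side defines the greatest fuzzy $\Phi$-bisimulation.*

The proof of our main theorem does not use this result.

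## 3. Comparing states and transitions modulo a filter

A filter will express how precisely a state has to be reproduced. Smaller filters mean greater precision. For a filter $F$ and $a,b\in L$, put

$$F[a,b]=\{c\in L\mid a\le_F b\otimes c\},\qquad F[a]=F[a,a].$$

These sets are upward closed and depend only on the classes of $a$ and $b$ modulo $F$. The set $F[a]$ is the stabilizer of $a$ modulo $F$, a familiar object in the theory of residuated lattices.

**Lemma 3.1.** *Let $G=F[a]$.*

*(a) $G$ is a filter containing $F$.*

*(b) If $c=_G d$, then $a\otimes c=_F a\otimes d$.*

*(c) If $F'\subseteq G$ is a filter, then $F'[a]\subseteq G$.*

*Proof.* Clearly $F\subseteq G$. If $c,d\in G$, then $a\le_F a\otimes c\le_F a\otimes d\otimes c$, which proves (a). If $c\otimes g\le d$ with $g\in G$, then $a\otimes c\le_F a\otimes g\otimes c\le a\otimes d$, and (b) follows by symmetry. If $c\in F'[a]$, then $a\otimes g\le a\otimes c$ for some $g\in F'\subseteq G$. Hence $a\le_F a\otimes c$, which proves (c). □

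In the rest of this section, states may belong to different models. The *similarity* of $x$ and $y$ is the upward closed set

$$S(x,y)=\{c\in L\mid(\varphi(x)\Leftrightarrow\varphi(y))\le c\text{ for some formula }\varphi\}.$$

It is symmetric in $x$ and $y$. Taking $\chi=(\varphi\to d)\wedge(d\to\varphi)$ with $d=\varphi(x)$ shows that

$$c\in S(x,y)\quad\text{iff}\quad\chi(x)=1\text{ and }\chi(y)\le c\text{ for some formula }\chi. \tag{2}$$

In a complete chain, $S(x,y)$ is described by its infimum and one bit saying whether the infimum is attained.

Write $x\approx_F y$ if $\varphi(x)=_F\varphi(y)$ for all formulas $\varphi$, that is, if $S(x,y)\subseteq F$. This is an equivalence relation. We abbreviate $\approx_{\{1\}}$ to $\approx$.

A *move* is a pair $(a,y)$ of a degree $a\in L$ and a state $y$. Define a preorder on moves by

$$(a,y)\sqsubseteq_F(b,z)\quad\text{iff}\quad a\otimes\varphi(y)\le_F b\otimes\varphi(z)\text{ for all formulas }\varphi.$$

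Let $\sim_F$ be the associated equivalence. Taking $\varphi=1$ shows that $(a,y)\sqsubseteq_F(b,z)$ implies $a\le_F b$.

**Lemma 3.2.**

*(a) $(a,y)\sqsubseteq_F(b,z)$ iff $S(y,z)\subseteq F[a,b]$.*

*(b) $(a,y)\sim_F(b,z)$ iff $a=_F b$ and $y\approx_{F[a]}z$.*

*(c) Two $\sqsubseteq_F$-comparable moves of the same degree are $\sim_F$-equivalent.*

*Proof.* Suppose $(a,y)\sqsubseteq_F(b,z)$ and $c\in S(y,z)$. With $\chi$ as in (2), we get $a=a\otimes\chi(y)\le_F b\otimes\chi(z)\le b\otimes c$. Conversely, suppose $S(y,z)\subseteq F[a,b]$ and let $c=(\varphi(y)\Leftrightarrow\varphi(z))$. Then $a\otimes\varphi(y)\le_F b\otimes c\otimes\varphi(y)\le b\otimes\varphi(z)$. This proves (a). If $a=_F b$, then $F[a,b]=F[b,a]=F[a]$, so (b) and (c) follow. □

For $\alpha\in B$, the *$\alpha$-moves of $x$* are the pairs $(\alpha(x,y),y)$. Such a move is *$F$-essential* if its degree is not $=_F 0$ and every $\alpha$-move of $x$ that lies $\sqsubseteq_F$-above it is $\sim_F$-equivalent to it. By finiteness, every $\alpha$-move of $x$ whose degree is not $=_F0$ lies below an $F$-essential one.

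The next lemma adapts the conjunction argument of Hennessy and Milner [6].

**Lemma 3.3.** *If $x\approx_F x'$, then every $F$-essential $\alpha$-move of $x$ is $\sim_F$-equivalent to an $\alpha$-move of $x'$.*

*Proof.* We first show that each $\alpha$-move $(a,y)$ of $x$ lies below an $\alpha$-move of $x'$. Suppose not. By Lemma 3.2(a) and (2), for each state $z$ of the model of $x'$ there is a formula $\chi_z$ with $\chi_z(y)=1$ and $a\not\le_F\alpha(x',z)\otimes\chi_z(z)$. Let $\chi=\bigwedge_z\chi_z$. As $\mathcal L$ is linear, some $z$ satisfies

$$a\le(\langle\alpha\rangle\chi)(x)=_F(\langle\alpha\rangle\chi)(x')=\alpha(x',z)\otimes\chi(z)\le\alpha(x',z)\otimes\chi_z(z),$$

a contradiction.

Using this in both directions gives $(a,y)\sqsubseteq_F(a',y')\sqsubseteq_F(a'',y'')$, where the second is an $\alpha$-move of $x'$ and the third is an $\alpha$-move of $x$. If the first is $F$-essential, all three are equivalent. □

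## 4. Minimizing states and transitions while preserving assertions

### 4.1. The algorithm

The algorithm receives a model $M$, the similarities between its states, and a non-empty set $R\subseteq\Delta^M$ containing all named states. The states in $R$ are to be reproduced exactly. We assume:

> **(H)** Either $R=\Delta^M$, or $U,C\notin\Phi$, or $U\notin\Phi$ and $\mathcal L$ has least local units.

The algorithm selects a set $X$ of states and gives each $x\in X$ a filter $F_x$. It also creates *slots*, which record the moves that these states must have.

**Algorithm 1.**

1. *Selecting states.* Set $X:=\emptyset$ and $Q:=\{(x,\{1\})\mid x\in R\}$. While $Q\neq\emptyset$, extract from $Q$ a pair $(x,F)$ whose filter is least under inclusion. If some $z\in X$ has $z\approx_F x$, discard the pair. Otherwise:
   - add $x$ to $X$ and set $F_x:=F$;
   - for each $\alpha\in B$, choose one move from each $\sim_F$-class of $F$-essential $\alpha$-moves of $x$;
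   - for each chosen move $(a,y)$, create the *$\alpha$-slot* $t=(x,\alpha,a,y)$ of $x$, set $G_t:=F[a]$, and insert $(y,G_t)$ into $Q$.

2. *Pairing slots.* The *type* of a slot $t=(x,\sigma,a,y)$ is $(\sigma,G_t,[x],[y])$. The type of $t=(x,\sigma^-,a,y)$ is $(\sigma,G_t,[y],[x])$. Here $[\cdot]$ denotes the $\approx_{G_t}$-class in $\Delta^M$. Within each type, form as many disjoint pairs of a $\sigma$-slot and a $\sigma^-$-slot as possible.

3. *Choosing targets.* A state $z\in X$ *fits* $t=(x,\alpha,a,y)$ if $F_z\subseteq G_t$ and $z\approx_{G_t}y$. If a slot of $x$ is paired with a slot of $x'$, their targets are $x'$ and $x$, respectively. The target of an unpaired slot is any state that fits it.

4. *Building the output $M'$.* Its domain is $X$, and propositions keep their values from $M$. For each name $s$, let $s^{M'}$ be a state $z\in X$ with $F_z=\{1\}$ and $z\approx s^M$. For $t=(x,\alpha,a,y)$, put
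$$w(t)=a\ \text{ if }C\notin\Phi,\qquad w(t)=(\min F_x)\otimes a\ \text{ if }C\in\Phi.$$
Let $\sigma^{M'}(x,z)$ be the maximum of $w(t)$ over the $\sigma$-slots of $x$ with target $z$ and the $\sigma^-$-slots of $z$ with target $x$. The maximum of the empty set is 0.

**Example 4.1.** Let $a\otimes b$ be $\max(0,a+b-\frac12)$ on $[0,\frac12]^2$, $\max(\frac12,a+b-1)$ on $[\frac12,1]^2$, and $\min(a,b)$ elsewhere. This is a continuous t-norm. Let $\Phi=\emptyset$, and let $M$ have states $r,z,v_1,\dots,v_k$, of which only $r$ is named. Its transitions are

$$\sigma(r,v_1)=0.4,\qquad\sigma(r,z)=0.2,\qquad\sigma(v_i,v_{i+1})=\sigma(v_k,v_k)=\sigma(z,z)=1\quad(i<k).$$

Let $p(r)=0$ and $p(z)=0.3$, and let the values $p(v_i)$ be distinct and greater than $\frac12$. Take $R=\{r\}$.

We have $S(z,v_1)=[0.3,1]$ and $0.4\otimes0.3=0.2$, so the move to $z$ is not essential. The state $v_1$ receives the filter $[\frac12,1]$, modulo which all $v_i$ are equivalent. The output has the two states $r$ and $v_1$, with a loop at $v_1$. The algorithm of [11], whose hypotheses fail here, would keep $k+1$ states. □

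### 4.2. Correctness and optimality

**Lemma 4.2.** *Assume (H). Algorithm 1 terminates and is well defined. Moreover:*

*(a) If $x,z\in X$, $F_z\subseteq F_x$ and $z\approx_{F_x}x$, then $z=x$.*

*(b) For each pair $(y,G)$ that ever belongs to $Q$, some $z\in X$ has $F_z\subseteq G$ and $z\approx_G y$.*

*(c) The target of each slot fits it.*

*(d) If $R=\Delta^M$, then $F_x=\{1\}$ for all $x\in X$, and $X$ meets every $\approx$-class of $M$.*

*(e) If $C\in\Phi$, then every $F_x$ has a least element.*

*Proof.* Each state enters $X$ at most once, so Step 1 terminates. By Lemma 3.1(a), an inserted filter contains the filter being processed. The extracted filters therefore form a non-decreasing sequence. This gives (b): take $y$ itself, or the state that caused the pair to be discarded.

For (a), suppose $z\ne x$. If $z$ entered $X$ first, the pair $(x,F_x)$ would have been discarded. If $x$ entered first, then $F_x=F_z$, and $(z,F_z)$ would have been discarded.

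By (b), every slot has a fitting state and every name can be interpreted. Suppose $(x,\sigma,a,y)$ and $(x',\sigma^-,a',y')$ have the same type, with filter $G$. Then $F_x,F_{x'}\subseteq G$, $x'\approx_G y$ and $x\approx_G y'$. This proves (c).

For (d), apply (b) to the initial pairs and use (a).

For (e), by (d) and (H) we may assume that $\mathcal L$ has least local units. If $F$ has least element $e$, then (1) gives

$$F[a]=\{c\mid e\otimes a\le a\otimes c\}=\{c\mid e\otimes a\otimes c=e\otimes a\}. \tag{3}$$

This set has least element $\lambda(e\otimes a)$. So (e) follows by induction on the run. □

The next lemma says that each selected state is reproduced with its assigned precision.

**Lemma 4.3.** *Assume (H). Then $\varphi^{M'}(x)=_{F_x}\varphi^M(x)$ for all $x\in X$ and all formulas $\varphi$.*

*Proof.* By Lemma 2.3, it suffices to argue by induction on core formulas. Constants and propositions are immediate. If $s$ is a nominal of the logic, then $z\approx s^M$ forces $z=s^M$, so $s^{M'}=s^M$. The connectives preserve the claim because $=_{F_x}$ is a congruence. If $U\in\Phi$, then $R=\Delta^M$, and the case $\langle U\rangle\psi$ follows from Lemma 4.2(d).

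Let $\varphi=\langle\alpha\rangle\psi$ with $\alpha\in B$. Consider a slot $t=(x,\alpha,a,y)$ with target $z_t$. As $z_t$ fits $t$, the induction hypothesis gives $\psi^{M'}(z_t)=_{G_t}\psi^M(y)$. Since $w(t)=_{F_x}a$, Lemma 3.1(b) yields

$$w(t)\otimes\psi^{M'}(z_t)=_{F_x}a\otimes\psi^M(y).$$

Every $\alpha$-move of $x$ in $M$ has degree $=_{F_x}0$ or lies below a chosen move. Consequently, with $t$ ranging over the $\alpha$-slots of $x$,

$$\max_t\ w(t)\otimes\psi^{M'}(z_t)\ =_{F_x}\ \varphi^M(x). \tag{4}$$

If $C\notin\Phi$, the left-hand side is $\varphi^{M'}(x)$, and we are done.

If $C\in\Phi$, then $\varphi^{M'}(x)$ is the maximum of that left-hand side and the values $w(t')\otimes\psi^{M'}(x')$, for the slots $t'=(x',\alpha^-,a',y')$ with target $x$. It suffices to bound each such value by $\varphi^M(x)$.

Let $g=(\varphi^M(y')\Rightarrow\varphi^M(x))$. As $x$ fits $t'$, we have $g\in G_{t'}=F_{x'}[a']$. Also $a'=\alpha^M(y',x')$. Hence

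$$a'\otimes\psi^{M'}(x')\ =_{F_{x'}}\ a'\otimes\psi^M(x')\ \le_{F_{x'}}\ g\otimes a'\otimes\psi^M(x')\ \le\ g\otimes\varphi^M(y')\ \le\ \varphi^M(x).$$

By (1), it follows that $(\min F_{x'})\otimes a'\otimes\psi^{M'}(x')\le\varphi^M(x)$, as required. □

We now prove the matching lower bounds.

**Lemma 4.4.** *Assume (H). Let $N$ be a model in which every state of $R$ has an $\approx$-equivalent state. Then $N$ has at least as many states as $M'$ and, for each action $\sigma$, at least as many $\sigma$-transitions.*

*Proof.* We show by induction on the run that, for each pair $(y,G)$ placed in $Q$, some state of $N$ is $\approx_G$-equivalent to $y$. This holds for the initial pairs. When $x$ enters $X$, choose $\nu(x)\in\Delta^N$ with $\nu(x)\approx_{F_x}x$. For each slot $t=(x,\alpha,a,y)$, Lemma 3.3 provides $v_t\in\Delta^N$ with

$$\big(\alpha^N(\nu(x),v_t),\,v_t\big)\sim_{F_x}(a,y). \tag{5}$$

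By Lemma 3.2(b), $v_t\approx_{G_t}y$, which completes the induction.

If $\nu(x)=\nu(z)$ and, say, $F_z\subseteq F_x$, then $z\approx_{F_x}x$. Lemma 4.2(a) gives $z=x$. Thus $\nu$ is injective, which proves the bound on states.

Fix an action $\sigma$. To a $\sigma$-slot $t$ of $x$ assign the pair $(\nu(x),v_t)$, and to a $\sigma^-$-slot $t$ of $x$ assign $(v_t,\nu(x))$. These pairs are $\sigma$-transitions of $N$, because the degree in (5) is not $=_{F_x}0$. Distinct $\sigma$-slots receive distinct transitions, since $\nu$ is injective and the moves chosen for one state are inequivalent. The same holds for $\sigma^-$-slots.

Suppose $t=(x,\sigma,a,y)$ and $t'=(x',\sigma^-,a',y')$ receive the same transition. We claim that they have the same type. The transition is $(\nu(x),\nu(x'))$; let $c$ be its degree. By (5) and Lemma 3.2(b),

$$G_t=F_x[c],\qquad G_{t'}=F_{x'}[c],\qquad\nu(x')\approx_{G_t}y,\qquad\nu(x)\approx_{G_{t'}}y'.$$

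Assume that $G_t\subsetneq F_{x'}$, and let $z$ fit $t$. Then $F_z\subsetneq F_{x'}$ and $z\approx_{G_t}y\approx_{G_t}\nu(x')\approx_{F_{x'}}x'$. This contradicts Lemma 4.2(a). Hence $F_{x'}\subseteq G_t$. It follows that $x'\approx_{G_t}y$ and, by Lemma 3.1(c), that $G_{t'}\subseteq G_t$. Symmetrically, $x\approx_{G_{t'}}y'$ and $G_t\subseteq G_{t'}$. The claim is proved.

Let $k$ be the total number of $\sigma$-slots and $\sigma^-$-slots, and let $\mu$ be the number of pairs that Step 2 forms from them. By the claim, at most $\mu$ transitions are assigned twice. So $N$ has at least $k-\mu$ $\sigma$-transitions. In $M'$, paired slots contribute to the same transition, so $M'$ has at most $k-\mu$. □

We can now state the main result.

**Theorem 4.5.** *Let $\mathcal L$ be any residuated chain, $\Phi$ any set of features, and $M$ a finite fuzzy Kripke model.*

*(a) With $R=\Delta^M$, Algorithm 1 returns a model that is optimal among those with the same global assertions as $M$.*

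*(b) Let $\Sigma_S\neq\emptyset$. Suppose that $U\in\Phi$, or $C\notin\Phi$, or $\mathcal L$ has least local units. Take $R=\Delta^M$ if $U\in\Phi$, and $R=\{s^M\mid s\in\Sigma_S\}$ otherwise. Then Algorithm 1 returns a model that is optimal among those with the same local assertions as $M$.*

*Proof.* Condition (H) holds in both cases. In (a), $M'$ has the same global assertions as $M$ by Lemmas 4.2(d) and 4.3. In (b), it has the same local assertions by Lemma 4.3 and the choice of $s^{M'}$. It remains to verify the hypothesis of Lemma 4.4 for each model $N$ in the respective class.

In (b) with $U\notin\Phi$, this is immediate, as $s^N\approx s^M$.

In the other cases, suppose that some $x\in\Delta^M$ has no $\approx$-equivalent state in $N$. By (2), for each $v\in\Delta^N$ there is $\chi_v$ with $\chi_v^M(x)=1$ and $\chi_v^N(v)<1$. Put $\chi=\bigwedge_v\chi_v$ and $c=\max_v\chi^N(v)$, so that $c<1$. Then $\chi\to c$ is a global assertion of $N$ but has value $c$ at $x$. This is impossible in (a). If $U\in\Phi$, then $\langle U\rangle\chi$ has value 1 throughout $M$ and value $c$ throughout $N$. This is impossible in (b). □

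The following corollary covers all continuous t-norms and all finite chains, for every $\Phi$.

**Corollary 4.6.** *Let $\mathcal L$ be complete and $\otimes$ right-continuous. Then the conclusions of Theorem 4.5 hold for every $\Phi$, and the output in (b) is also optimal among the models $\Phi$-bisimilar to $M$. The algorithm can be run using $\lambda$ and the greatest fuzzy $\Phi$-auto-bisimulation $E$ of $M$ in place of $S$.*

*Proof.* Least local units exist by Proposition 2.2. By Theorem 2.4, two models are $\Phi$-bisimilar iff they have the same local assertions, and $E(x,y)=\bigwedge S(x,y)$.

Represent each filter $F$ of the run by its least element $e$. By (3), $F[a]$ is represented by $\lambda(e\otimes a)$. By (1), Lemma 3.2(a) and right-continuity,

$$x\approx_F y\iff e\le E(x,y),\qquad(a,y)\sqsubseteq_F(b,z)\iff e\otimes a\le b\otimes E(y,z).$$

These are the only uses of $S$. □

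### 4.3. Complexity

We charge one unit for each operation of $\mathcal L$. We do the same for forming $F[a,b]$, taking the least element of a filter, and testing membership or inclusion for upward closed sets. In the setting of Corollary 4.6, only $\otimes$, $\le$ and $\lambda$ are needed.

**Proposition 4.7.** *Fix the signature, assume (H), and let $M$ have $n$ states and $m$ transitions. Given $S$, Algorithm 1 can be run with $O((m+|R|)n)$ operations. This is $O((m+n)n)$ in general, and $O(mn)$ if $R$ is the set of named states and $m\ge1$.*

*Proof.* If $x$ has $d$ $\alpha$-moves of positive degree, Lemma 3.2(a) finds its $\alpha$-slots with $O(d^2)$ tests. As $d\le n$, these tests total $O(mn)$.

There are at most $2m$ slots, so at most $2m+|R|$ pairs pass through $Q$. Each needs $O(\log n)$ heap comparisons and one scan of $X$.

The type and a fitting state of a slot are found with $O(n)$ tests, representing each class by its first member. Sorting the slots by type takes $O(m\log n)$ comparisons. □

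## 5. Hardness of minimization in more general settings

In this section the signature is part of the input. Algorithm 1 takes polynomially many operations in this setting as well. The *local minimization problem* asks, given $M$ and an integer $k$, whether some model with at most $k$ states has the same local assertions as $M$.

### 5.1. Case $C\in\Phi$ and $U\notin\Phi$ without least local units

We use a lexicographic construction in the spirit of Hájek [5]. Let $\mathcal K$ consist of 0 and the formal monomials $c\varepsilon^i$, where $0<c\le1$ for $i=0$, and $0<c\le\infty$ for $i\in\{1,2\}$. The element 0 is least, and $c\varepsilon^i\le d\varepsilon^j$ iff $i>j$, or $i=j$ and $c\le d$. Multiply monomials in the usual way, with $\varepsilon^3=0$ and with 0 absorbing. In this subsection we write $\otimes$ as juxtaposition.

The order consists of a point followed by three left-open, right-closed intervals, so it is isomorphic to $[0,1]$. The multiplication is commutative, associative, monotone and left-continuous, with unit 1. Thus $\mathcal K$ is, up to isomorphism, the residuated chain of a left-continuous t-norm. Inputs will have rational or infinite coefficients.

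Let $P$ be the filter of monomials with exponent 0, and let $g=\infty\varepsilon^2$. Two distinct elements are congruent modulo $P$ iff they have the same exponent and finite coefficients. Moreover,

$$\varepsilon g=0,\qquad\{1\}[g]=P,\qquad P[c\varepsilon]=P\quad(0<c<\infty). \tag{6}$$

In particular, $g$ has no least local unit.

**Example 5.1.** Let $\Phi=\{\vee\}$, with no propositions. Take four states with $\sigma(x,y)=\sigma(x',y')=g$, $\sigma(y,y)=1$ and $\sigma(y',y')=\frac12$. Induction gives $y\approx_P y'$, and then $x\approx x'$ by (6). So three states suffice to preserve the global assertions.

However, the formulas $\langle\sigma\rangle^j1$ give $E(y,y')\le2^{-j}$ for all $j$, and hence $E(y,y')\le\infty\varepsilon$. It follows that $E(x,x')\,g\le g\,E(y,y')=0$, so $E(x,x')<1$. All other pairs are separated by $\langle\sigma\rangle1$. The quotient by $E$ therefore has four states. Thus the conclusion of [11, Theorem 3.10] fails without right-continuity. □

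We reduce from Vertex Cover [7]. Let $(V,D)$ be a graph with $V=\{1,\dots,q\}$ and $D\ne\emptyset$. Put $f_i=(i+1)/(q+1)\in P$ for $0\le i\le q$. The signature has one action $\sigma$, propositions $p_v$ and names $s_v$ for $v\in V$, a further name $r$, and no nominals.

For a vertex cover $W$, define a model $N_W$ as follows. Its states are the named states $r$ and $s_v$, copies $s'_v$ for $v\in W$, and states $x_e$ for $e\in D$. Put

$$(h_v,\ell_v)=(s'_v,f_0)\ \text{ if }v\in W,\qquad(h_v,\ell_v)=(s_v,f_v)\ \text{ if }v\notin W.$$

The value of $p_v$ is 1 at $s_v$ and $s'_v$, it is $\varepsilon^2$ at $s_u$ and $s'_u$ for $u\ne v$, it is $\varepsilon$ at every $x_e$, and it is 0 at $r$. The relation $\sigma$ is symmetric, with the following non-zero degrees:

- loops of degree $f_v$ at $s_v$ and of degree $f_0$ at $s'_v$;
- $\sigma(r,x_e)=g$;
- $\sigma(x_e,h_v)=\ell_v\varepsilon$ for $v\in e$;
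- $\sigma(h_u,h_v)=f_v\varepsilon^2$ for $\{u,v\}\in D$ with $v\notin W$.

The instance of the reduction is $M=N_V$.

**Lemma 5.2.** *Let $U\notin\Phi$. For every vertex cover $W$, the models $N_W$ and $M$ have the same local assertions. Moreover, $h_v\approx_P s_v$ in $N_W$.*

*Proof.* By Lemma 2.3 and the symmetry of $\sigma$, it suffices to consider core formulas whose only modality is $\langle\sigma\rangle$.

Fix $v\in V$. Let $G=P$ if $v\in W$, and $G=\{1\}$ otherwise. Call $c$ and $d$ *$\delta$-close* if $\delta c\le_G d$ and $\delta d\le_G c$. We prove the following in $N_W$ by induction on $\varphi$:

> $(*)$ For every edge $e=\{u,v\}$ at $v$, the value $\varphi(h_v)$ is $\varepsilon$-close to $\varphi(x_e)$ and $\varepsilon^2$-close to $\varphi(h_u)$.

This holds for constants and propositions. Closeness is preserved by $\wedge$, $a\Rightarrow\cdot$ and $\cdot\Rightarrow a$.

Assume $(*)$ for $\psi$, and let $\varphi=\langle\sigma\rangle\psi$. For each neighbour $u$ of $v$, we have $\ell_u\le_G\ell_v$ and $\sigma(h_u,h_v)\le_G\ell_v\varepsilon^2$. Here we use that $u\in W$ whenever $v\notin W$. By $(*)$, no transition from $h_v$ contributes more than the loop modulo $G$, so

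$$(\langle\sigma\rangle\psi)(h_v)=_G\ell_v\,\psi(h_v). \tag{7}$$

Using $\varepsilon g=\varepsilon^3=0$, we obtain

$$\begin{aligned}
\varepsilon\,\varphi(x_e)&=\max\big(\ell_v\varepsilon^2\psi(h_v),\ \ell_u\varepsilon^2\psi(h_u)\big)\le_G\ell_v\psi(h_v)\le\varphi(h_v),\\
\varepsilon\,\varphi(h_v)&=_G\ell_v\varepsilon\,\psi(h_v)\le\varphi(x_e),\\
\varepsilon^2\varphi(h_u)&=\ell_u\varepsilon^2\psi(h_u)\le_G\ell_v\psi(h_v)\le\varphi(h_v),\\
\varepsilon^2\varphi(h_v)&=_G\ell_v\varepsilon^2\psi(h_v)\le_G\varphi(h_u).
\end{aligned}$$

For $v\notin W$, the last inequality uses the transition from $h_u$ to $h_v$. For $v\in W$, it uses $(*)$ for $\psi$ and the loop at $h_u$, whose degree is $=_P1$. This proves $(*)$, and hence (7) for all $\psi$.

In every $N_W$ we have $(\langle\sigma\rangle\psi)(s_v)=f_v\psi(s_v)$. For $v\notin W$ this is (7), and for $v\in W$ the loop is the only transition at $s_v$. So $\varphi(s_v)$ does not depend on $W$. Induction using (7) also gives $\varphi(h_v)=_P\varphi(s_v)$.

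Finally, for $e=\{u,v\}$,

$$(\langle\sigma\rangle\psi)(x_e)=_P\max\big(\varepsilon\psi(s_u),\ \varepsilon\psi(s_v),\ g\,\psi(r)\big),\qquad(\langle\sigma\rangle\psi)(r)=\max_{e\in D}g\,\psi(x_e).$$

By (6) and Lemma 3.1(b), $gc$ depends only on the class of $c$ modulo $P$. A simultaneous induction now shows that $\varphi(r)$ and the $P$-classes of the values $\varphi(x_e)$ do not depend on $W$. □

**Lemma 5.3.** *Let $C\in\Phi$ and $U\notin\Phi$. If $N$ has the same local assertions as $M$, then $|\Delta^N|\ge1+|V|+|D|+|W|$ for some vertex cover $W$.*

*Proof.* In $M$, the formula $\langle\sigma\rangle p_v$ has value $f_0\varepsilon$ at $x_e$ if $v\in e$, and value 0 otherwise. Together with the propositions, this shows that the states $r$, $s_v$ and $x_e$ are pairwise inequivalent under $\approx_P$.

Each move $(g,x_e)$ of $r$ is $\{1\}$-essential by Lemma 3.2(c). By Lemmas 3.3 and 3.2(b) and by (6), $N$ has a state $y_e\approx_P x_e$. Let $W$ be the set of those $v$ for which at least two states of $N$ are $\approx_P$-equivalent to $s_v$. Then $|\Delta^N|\ge1+|V|+|D|+|W|$.

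Suppose an edge $e=\{u,v\}$ with $u<v$ is not covered by $W$. The moves $(f_0\varepsilon,s'_u)$ and $(f_0\varepsilon,s'_v)$ of $x_e$ are $P$-essential, since its other moves have strictly smaller degrees modulo $P$. Hence $y_e$ has $\sigma$-transitions of degrees $c\varepsilon$ and $d\varepsilon$, with $0<c,d<\infty$, to states that are $\approx_P$-equivalent to $s'_u$ and $s'_v$. By Lemma 5.2 and the choice of $W$, these states are $s_u^N$ and $s_v^N$.

Evaluate $\langle\sigma^-\rangle\langle\sigma\rangle^{j+1}p_v$ at the name $s_u$. In $M$ its value is $f_u^{\,j+2}\varepsilon^2$. In $N$ its value is at least

$$cd\,\varepsilon^2\,(\langle\sigma\rangle^jp_v)^N(s_v^N)=cd\,f_v^{\,j}\varepsilon^2.$$

As $f_u<f_v$, the two values differ for large $j$. This contradiction shows that $W$ is a vertex cover. □

**Lemma 5.4.** *Let $U\notin\Phi$. The similarities between distinct states of $M$ are as follows, where $u\ne v$.*

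| Pair of states | $c$ belongs to their similarity iff |
|---|---|
| $s_v,s'_v$ | $c\in P$ |
| $s'_u,s'_v$ | $c\ge\varepsilon^2$ |
| $s_u,s_v$, or $s'_u,s_v$ | $c>0$ |
| $x_e,s'_v$ with $v\in e$ | $c\ge\varepsilon$ |
| $x_e,s_v$ with $v\in e$ | $c>g$ |
| $x_e,x_{e'}$, or $x_e,r$ | $c\ge g$ |
| any other pair | $c\ge0$ |

*Proof.* Let $Z$ be the reflexive and symmetric fuzzy relation with values $\varepsilon^2$, $\varepsilon$ and $g$ on the pairs in rows 2, 4 and 6, respectively, and value 0 on all other pairs of distinct states. It respects the propositions, and transitions are matched as follows.

- In row 2, the loops match each other. All other degrees vanish when multiplied by $\varepsilon^2$.
- In row 4, each transition of either state is matched by the transition from the other state to $s'_v$.
- In row 6, all degrees vanish when multiplied by $g$.

So $Z$ is a fuzzy bisimulation. By Theorem 2.4 and $s_v\approx_P s'_v$, each similarity is contained in the stated set.

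For the reverse inclusions, use the formulas $\langle\sigma\rangle^jp_v$ with $j\ge0$. By induction on $j$, their values at $s_v$, $s'_v$, $s_u$ and $s'_u$ are $f_v^{\,j}$, $f_0^{\,j}$, $f_u^{\,j}\varepsilon^2$ and $f_0^{\,j}\varepsilon^2$. At $x_e$ the value is at most $f_0^{\,j}\varepsilon$, with equality if $v\in e$.

Taking $j=0$ gives rows 2 and 4. Letting $j$ grow gives rows 1, 3 and 5, where for $s_u,s_v$ we may assume $u<v$. The last two rows follow from $p_v(r)=0$, from $(\langle\sigma\rangle p_v)(x_e)=0$ for $v\notin e$, and from the identities $(c\varepsilon\Rightarrow0)=g$ and $(f\Rightarrow0)=0$ for $f\in P$. □

**Theorem 5.5.** *Let $C\in\Phi$ and $U\notin\Phi$. The local minimization problem over $\mathcal K$, with the signature as part of the input, is NP-hard even when $S$ is given.*

*Proof.* By Lemmas 5.2 and 5.3, the least number of states is $1+|V|+|D|$ plus the least size of a vertex cover. The model $M$ and, by Lemma 5.4, its similarities can be written down in polynomial time. □

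### 5.2. Case of a non-linear lattice

The syntax and semantics of Section 2.2 also make sense over a finite Heyting algebra, with $\otimes=\wedge$. Order the one- and two-element subsets of $\{1,2,3\}$ by inclusion, and let $\mathcal H$ be the Heyting algebra of downward closed families of them. Its joins are unions and its meets are intersections.

**Theorem 5.6.** *For $\Phi=\emptyset$, the local minimization problem over $\mathcal H$, with the signature as part of the input, is NP-hard.*

*Proof.* It is NP-complete to decide whether the edge set $D$ of a tripartite graph with parts $V_1,V_2,V_3$ can be partitioned into triangles [2]. For an edge $e$ between $V_i$ and $V_j$, let $a_e=\{\{i\},\{j\},\{i,j\}\}$.

Use a proposition $p_v$ for each vertex and one further proposition $q$. For an edge or triangle $T$, let $y_T$ be a state without successors at which $p_v$ has value $\{\{i\}\}$ for $v\in T\cap V_i$, and all other propositions have value 0. The model $M$ consists of the states $y_e$ for $e\in D$ and a named state $r$, with $q(r)=1$, $p_v(r)=0$ and $\sigma(r,y_e)=a_e$. We show that $1+|D|/3$ states suffice iff the required partition exists.

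Given a partition, keep $r$ and give it a transition of degree 1 to $y_T$ for each triangle $T$ of the partition. For an edge $e$ of $T$, the equation $a_e\wedge\varphi(y_T)=a_e\wedge\varphi(y_e)$ holds for propositions. It extends to all formulas, since having the same meet with $a_e$ is a congruence and neither state has successors. The three elements $a_e$ of a triangle have join 1. Hence $\langle\sigma\rangle\varphi$ has the same value at $r$ in both models, and by induction so does every formula.

Conversely, let $N$ have the same local assertions as $M$ and at most $1+|D|/3$ states. Let $\chi_e$ be the conjunction of $(p\to p(y_e))\wedge(p(y_e)\to p)$ over all propositions $p$. Then $a_e\le(\langle\sigma\rangle\chi_e)^N(r^N)$.

If $e$ joins $V_i$ and $V_j$, some state $z_e$ of $N$ therefore has $\{i,j\}\in\chi_e(z_e)$, that is, $a_e\le\chi_e(z_e)$. So $a_e\wedge p(z_e)=a_e\wedge p(y_e)$ for all propositions $p$. Taking $p=q$ shows that $z_e\ne r^N$. Moreover, the endpoint of $e$ in $V_i$ is the unique $v\in V_i$ with $\{i\}\in p_v(z_e)$, and likewise for $j$.

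The edges that share a state $z_e$ thus use at most one vertex from each part. There are at most three of them, and three of them form a triangle. As at most $|D|/3$ states differ from $r^N$, the map $e\mapsto z_e$ partitions $D$ into triangles. □

## 6. Discussion and conclusions

Algorithm 1 rests on one rule. If a state is needed modulo $F$, then the target of an essential move of degree $a$ is needed modulo $F[a]$. Under strict monotonicity w.r.t. 1, all filters of the run equal $\{1\}$, which is the situation of [11]. Over the Gödel structure they correspond to the precision levels of [10].

This rule yields models with the fewest states and transitions over every residuated chain, except for local assertions with converse programs and without the universal program. There, least local units suffice. Unless P = NP, Theorem 5.5 rules out extending this case to all left-continuous t-norms in time polynomial in the size of the model, its signature and its similarities.

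Our bounds do not include the cost of obtaining the similarities. For complete chains with a right-continuous multiplication, this is the cost of computing $E$. For other chains we have given no general method for computing $S$. We also leave open exactly which chains without least local units admit efficient minimization in the presence of converse programs.
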